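\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sv}{\mathfrak{s}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

Partial differential equations/Optimal control\bigskip

\centerline{\bf Contr\^olabilit\'e \`a z\'ero de $N$ \'equations de la chaleur coupl\'ees en cascade}
\centerline{\bf par des puissances impaires non lin\'eaires, sans condition g\'eom\'etrique}

\bigskip

{\bf R\'esum\'e} -- On consid\`ere $N$ \'equations de la chaleur, chacune des $N-1$ premi\`eres \'etant forc\'ee par une puissance impaire, au moins cubique, de l'inconnue suivante. Chaque coefficient de couplage est suppos\'e born\'e, et analytique non nul sur un ouvert. Un seul contr\^ole, interne ou fronti\`ere, am\`ene alors toute donn\'ee born\'ee \`a z\'ero en tout temps $T$ et en toute dimension, avec un co\^ut $Ce^{C/T}$, quelle que soit la position des zones de contr\^ole et de couplage.

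\bigskip

\centerline{\bf Null controllability of $N$ heat equations coupled in cascade}
\centerline{\bf by nonlinear odd powers, without geometric conditions}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract} -- We consider $N$ heat equations, each of the first $N-1$ being forced by an odd power, at least cubic, of the next unknown. Each coupling coefficient is assumed to be bounded, and to be real analytic and nonzero on some open set; characteristic functions of open sets are allowed. We show that one locally distributed or boundary control drives all bounded data to zero in any time $T$ and any dimension, at cost $Ce^{C/T}$. The control region and the $N-1$ coupling regions are arbitrary and may be pairwise disjoint. A local result follows for non-triangular perturbations of higher order.

\bigskip

{\bf Version fran\c caise abr\'eg\'ee.}

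\medskip

Alabau-Boussouira~\cite{AB1,AB2} a contr\^ol\'e par une seule force des cascades lin\'eaires de $N$ \'equations de la chaleur dont les zones de couplage \'evitent la zone de contr\^ole, sous une condition de signe et sous la condition de contr\^ole g\'eom\'etrique. Le Th\'eor\`eme~\ref{main} montre que ces deux conditions sont inutiles pour les cascades non lin\'eaires \eqref{dist} et \eqref{bd}, sous les hypoth\`eses $(A1)$ et $(A2)$. Les basses fr\'equences de l'\'etat sont des polyn\^omes impairs du contr\^ole. On minore le rang de ces polyn\^omes, un couplage apr\`es l'autre, gr\^ace \`a une propri\'et\'e de plurisousharmonicit\'e. Le th\'eor\`eme de Borsuk--Ulam et une it\'eration de Lebeau--Robbiano permettent de conclure. Les couplages lin\'eaires ne sont pas trait\'es.

\section{Introduction}

A single heat equation is null controllable from any open set in any time~\cite{LR}. One would like to know when this remains true for a chain of $N$ heat equations of which only the last one is controlled. For linear cascades whose couplings are all active in a common part of the control region, Carleman estimates give a positive answer~\cite{GBdT}. They do not apply when the control acts on the boundary or away from the couplings.

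For disjoint regions, Kavian and de Teresa~\cite{KdT} obtained unique continuation, and Rosier and de Teresa~\cite{RdT} obtained null controllability in one dimension. Multi-dimensional results came from the wave equation, through the two-level energy method and transmutation. Alabau-Boussouira and L\'eautaud~\cite{AL} treated symmetric systems in this way, and Alabau-Boussouira~\cite{AB1,AB2,AB3} treated cascades of any length. The couplings must then have a sign, and the control region and every coupling region must satisfy the Geometric Control Condition. As is pointed out in~\cite{AB3}, this condition is foreign to the scalar heat equation. Some hypothesis is nevertheless needed in the linear case. Without the sign condition, controllability can depend on the position of the control region, or require a positive minimal time~\cite{BO,ABGT}; see also~\cite{LPT}.

The study of nonlinear cascades with an uncontrollable linearization goes back to Coron, Guerrero and Rosier~\cite{CGR}, who controlled two equations with a cubic coupling by the return method. Coron and Guilleron~\cite{CG} controlled three equations with two cubic couplings. Le Balc'h~\cite{LB}, and Le Balc'h and Takahashi~\cite{LBT}, developed a duality method for odd powers. In these works the control is locally distributed and the couplings are active in the control region.

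We show here that nonlinear cascades of any length can be controlled wherever the couplings and the control are located. Let $\Omega\subset\R^d$, $d\ge1$, be a bounded connected open set with smooth boundary $\Gamma$. Let $\omega\subset\Omega$ and $\Gamma_1\subset\Gamma$ be non-empty and (relatively) open. We set $Q_T=\Omega\times(0,T)$, $\Sigma_T=\Gamma\times(0,T)$ and $A_i=-\nu_i\Delta+r_i$. The state $Y=(y_1,\dots,y_N)$ is real valued. We consider the locally distributed control system
\begin{equation}\label{dist}
\begin{cases}
y_{i,t}+A_iy_i=c_i(x)\,y_{i+1}^{\,p_i} & \text{in } Q_T,\quad i=1,\dots,N-1,\\
y_{N,t}+A_Ny_N=\mathbf 1_\omega v & \text{in } Q_T,\\
Y=0 \text{ on } \Sigma_T, & Y(0)=Y^0,
\end{cases}
\end{equation}
and the boundary control system
\begin{equation}\label{bd}
\begin{cases}
y_{i,t}+A_iy_i=c_i(x)\,y_{i+1}^{\,p_i} & \text{in } Q_T,\quad i=1,\dots,N-1,\\
y_{N,t}+A_Ny_N=0 & \text{in } Q_T,\\
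Y=(0,\dots,0,\mathbf 1_{\Gamma_1}v) \text{ on } \Sigma_T, & Y(0)=Y^0.
\end{cases}
\end{equation}
Our hypotheses are
\[
(A1)\quad N\ge2,\quad \nu_i>0,\quad r_i\in\R,\quad \text{each } p_i \text{ is an odd integer with } p_i\ge3,
\]
\[
(A2)\
\begin{cases}
c_i\in L^\infty(\Omega),\text{ and there is a non-empty open set } O_i\subset\Omega\\
\text{on which } c_i \text{ is real analytic and not identically zero}.
\end{cases}
\]
The model case is $c_i=\mathbf 1_{O_i}$. Outside $O_i$, nothing but boundedness is required.

For bounded $Y^0$ and $v$, one solves the equations from the last to the first and finds a unique bounded solution (by transposition, for the last equation of \eqref{bd}). We set
\[
P_N=1,\qquad P_i=p_iP_{i+1},\qquad [Y]=\max_i\|y_i\|_{L^\infty}^{1/P_i}.
\]
Both systems are invariant under $y_i\mapsto\lambda^{P_i}y_i$, $v\mapsto\lambda v$, and this scaling multiplies $[Y]$ by $|\lambda|$. The letters $C$ and $\kappa$ stand for large and small positive constants.

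\section{Main results for $N$ coupled cascade systems}

\begin{theorem}\label{main}
Assume $(A1)$ and $(A2)$. There exists $C>0$ such that, for all $T>0$ and all $Y^0\in L^\infty(\Omega)^N$, there is a control $v\in L^\infty(\omega\times(0,T))$ (resp. $v\in L^\infty(\Gamma_1\times(0,T))$) for which the solution of \eqref{dist} (resp. \eqref{bd}) satisfies $Y(T)=0$ and
\[
\|v\|_{L^\infty}+\sup_{0\le t\le T}[Y(t)]\le Ce^{C/T}[Y^0].
\]
\end{theorem}

\noindent{\bf Remarks.}
The sets $\omega,O_1,\dots,O_{N-1}$ may be small and pairwise disjoint, the $c_i$ may change sign, and the diffusion coefficients may differ. The cost has the same form as for one heat equation. Taking $c_i=1$ gives the boundary null controllability of the system of~\cite{CG}, and of its analogue of any length, from any open part of $\Gamma$.

The hypothesis on the exponents cannot be dropped. If some $p_i$ is even and $c_i\ge0$, the maximum principle prevents a positive $y_i^0$ from reaching zero. The statement also fails for $p_i=1$. Take $N=2$, $\Omega=(0,\pi)$, $\Gamma_1=\{0\}$, $A_i=-\partial_x^2$ and $c_1=\operatorname{sign}(x-\pi/2)$. Since $\int c_1\sin^2x\,dx=0$, the equation $-u''-u=c_1\sin x$ has a solution with $u(0)=u(\pi)=u'(0)=0$. Then $e^t\int(y_1\sin x+y_2u)\,dx$ is constant, whatever the control.

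Our proof does not remove the Geometric Control Condition from the linear results of~\cite{AB1}. It also uses the local analyticity in $(A2)$, and we make no claim without it.

\medskip

The theorem follows from a contraction estimate, by an iteration of Lebeau--Robbiano type~\cite{LR}.

\begin{proposition}\label{step}
Assume $(A1)$ and $(A2)$. There exists $C_*>0$ with the following property. For every $B>0$ there are $K_0\ge L>0$ such that, for all $K\ge K_0$ and $Y^0\in L^\infty(\Omega)^N$, some control of \eqref{dist} (resp. \eqref{bd}) on $(0,L/K)$ gives
\[
\|v\|_{L^\infty}+\sup_{0\le t\le L/K}[Y(t)]\le e^{C_*K}[Y^0],\qquad [Y(L/K)]\le e^{-BK}[Y^0].
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{main}]
Take $B=3C_*$ and $K=\max(K_0,2L/T)$. Apply the proposition on consecutive intervals, with parameters $2^jK$, $j\ge0$. The total length is $2L/K\le T$. On the $j$-th interval, $\|v\|_{L^\infty}+[Y(t)]$ is at most
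\[
e^{2^jC_*K-3(2^j-1)C_*K}[Y^0]=e^{(3-2^{j+1})C_*K}[Y^0].
\]
This is bounded by $e^{C_*K}[Y^0]$ and tends to zero. Hence $Y(2L/K)=0$, and we set $v=0$ afterwards.
\end{proof}

The proof of Proposition~\ref{step} uses one short pulse of control. The low frequencies of the resulting state are odd polynomials of the pulse. We look for a common zero of these polynomials at which their differential is onto, which is a finite dimensional form of the return method. The Borsuk--Ulam theorem provides such a zero if the polynomials have high rank, in the spirit of Birch~\cite{Bi}. To estimate the rank, we show that $p_j$ point sources in equation $j+1$ can be traded for one point source in equation $j$, which can then be moved anywhere in $\Omega$. The idea of creating point sources by nonlinear interaction comes from inverse problems~\cite{KLU}.

\section{The rank of a holomorphic kernel}

An \emph{array of order $P$} is a square summable complex family $M$ with $P$ indices. We write $\|M\|$ for its $\ell^2$ norm and regard it as a $P$-linear form. Let $g_1,\dots,g_P$ be independent families of independent complex Gaussian variables with density $\pi^{-1}e^{-|g|^2}$. Then $M(g_1,\dots,g_P)$ is defined in $L^2$, with norm $\|M\|$. We define $\cE(M)$ by
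\begin{equation}\label{defE}
e^{-\cE(M)}=\EE\,e^{2\ii\operatorname{Re}M(g_1,\dots,g_P)}=\EE\,e^{-\|M(\cdot,g_2,\dots,g_P)\|^2}.
\end{equation}
The second equality comes from integrating in $g_1$, and any other index can play this role. For $P=1$ we have $\cE(M)=\|M\|^2$, and for $P=2$ we have $\cE(M)=\log\det(1+M^*M)$. This is a Gaussian version of the analytic rank of Gowers and Wolf~\cite{GW}. Properties (i) and (ii) below have finite field analogues due to Lovett~\cite{Lo}.

\begin{lemma}\label{E}
\begin{itemize}
\item[(i)] $\cE$ is continuous and $0\le\cE(M)\le\|M\|^2$. It does not increase when a linear contraction is applied to one index.
\item[(ii)] $\cE(M_1+\dots+M_J)\le\sum_j\cE(J^{P/2}M_j)$.
\item[(iii)] $\cE$ is plurisubharmonic. The function $\lambda\mapsto\cE(e^\lambda M)$ is convex and nondecreasing on $\R$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) follows from \eqref{defE} and Jensen's inequality. By independence, $\cE$ is additive on direct sums. The array $\sum M_j$ is obtained from $\bigoplus M_j$ by applying to each index the summation map, whose norm is $\sqrt J$. This gives (ii).

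For (iii) we use Berndtsson's theorem~\cite{Be}: if $\varphi(z,g)$ is plurisubharmonic on $\C^n\times\C^m$ and $\varphi(z,e^{\ii\theta}g)=\varphi(z,g)$ for real $\theta$, then $-\log\int_{\C^m}e^{-\varphi(z,g)}dg$ is plurisubharmonic in $z$. For finite arrays it applies to $\varphi=\sum_{l\ge2}|g_l|^2+\|M(\cdot,g_2,\dots,g_P)\|^2$. The general case follows by truncation and (i). Finally, $\cE(e^\lambda M)$ is subharmonic in $\lambda\in\C$ and depends only on $\operatorname{Re}\lambda$.
\end{proof}

Until Corollary~\ref{cor}, the parameter $K$ tends to infinity along a sequence. Arrays, functions and operators may depend on $K$, but their orders and domains do not, unless we say otherwise. A quantity is \emph{moderate} if it is bounded by $e^{CK}$ for some $C$. A moderate array is \emph{degenerate} if
\[
\cE(e^{CK}M)=o(K^{d+1})\quad\text{for every } C.
\]
By Lemma~\ref{E}, degenerate arrays form a vector space. It is stable under operators of moderate norm acting on one index, and it contains the arrays with $K^{-1}\log\|M\|\to-\infty$.

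Set $\sv(M)=\inf\{\delta>0:\cE(M/\delta)<K^{d+1}\}$. For a moderate array,
\begin{equation}\label{equiv}
M \text{ is degenerate}\iff K^{-1}\log\sv(M)\to-\infty .
\end{equation}
The direct implication is clear. Conversely, the convex function $f(\lambda)=\cE(e^{\lambda K}M)$ satisfies $f(-C_0)\le1$ for some $C_0$, and $f(\Lambda_K)\le K^{d+1}$ for some $\Lambda_K\to\infty$. Thus $f(C)=o(K^{d+1})$.

\begin{lemma}\label{param}
Let $\sigma\mapsto M_\sigma$ be holomorphic and uniformly moderate on a connected open set $\mathcal O\subset\C^n$. Assume that $M_\sigma$ is degenerate uniformly on a non-empty open subset of $\mathcal O$ or, if $\mathcal O$ is a disc, on a segment of positive length. Then every $M_\sigma$ is degenerate.
\end{lemma}

\begin{proof}
We have $\sv(M)<\delta$ if and only if $\cE(M/\delta)<K^{d+1}$. In particular $\sv$ is upper semicontinuous. Suppose that $\log\sv(M_\sigma)<\operatorname{Re}f(\sigma)$ on the boundary of a closed complex disc in $\mathcal O$, where $f$ is a polynomial. Then $\cE(e^{-f(\sigma)}M_\sigma)<K^{d+1}$ on the boundary, hence inside by Lemma~\ref{E}(iii). The functions $K^{-1}\log\sv(M_\sigma)$ are therefore plurisubharmonic, and they are bounded above. The two constants theorem and \eqref{equiv} conclude the proof.
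\end{proof}

A \emph{kernel} is a moderate holomorphic function $Z(x_1,\dots,x_P)$ on a connected open set $\mathcal U\subset(\C^d)^P$. If $\mathcal U$ contains the closed polydisc of centre $a$ and radius $\rho$, we write $Z_{a,\rho}$ for the array of Taylor coefficients of $w\mapsto Z(a+\rho w)$. Each of its $P$ indices runs over $\mathbb N^d$. We identify $\ell^2(\mathbb N^d)$ with the Hardy space of the unit polydisc, so that $\|Z_{a,\rho}\|\le\sup|Z|$. We call $Z$ \emph{degenerate} if $Z_{a,\rho}$ is degenerate for some fixed $a$ and $\rho$.

\begin{lemma}\label{kernels}
Let $Z$ be a degenerate kernel.
\begin{itemize}
\item[(i)] For every $b\in\mathcal U$, the array $Z_{b,\rho'}$ is degenerate when $\rho'$ is small.
\item[(ii)] If $S_1\times\dots\times S_P\subset\mathcal U$ is compact, there is $\Lambda_K\to\infty$ such that, for all bounded operators $L_l:C(S_l)\to\ell^2$,
\[
\sv\big((L_1\otimes\dots\otimes L_P)Z\big)\le e^{-\Lambda_KK}\,\|L_1\|\cdots\|L_P\|.
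\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\mathcal O\Subset\mathcal U$ be open and connected and contain $a$ and $b$. For small $\rho'$, the map $\sigma\mapsto Z_{\sigma,\rho'}$ is holomorphic on $\mathcal O$. For $\sigma$ near $a$, this array is the image of $Z_{a,\rho}$ under uniformly bounded restriction operators, one for each index. Lemma~\ref{param} applies.

(ii) We may assume $\|L_l\|=1$. By (i) and compactness, there are fixed finite partitions of unity on the $S_l$ such that each product of supports lies inside a polydisc whose array is degenerate. Thus $(\bigotimes L_l)Z$ is a finite sum of images of these arrays under uniformly bounded operators. It is degenerate uniformly in the $L_l$, and we use \eqref{equiv}.
\end{proof}

In particular, degeneracy is preserved by a fixed holomorphic change of one variable $x_l$, and by multiplication by a moderate holomorphic function of one variable.

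\begin{lemma}\label{product}
Let $Z(z,x')$ be a kernel near $(z_0,a')$, where $z\in\C^d$ and $x'$ stands for the other variables, if any. Let $\theta$ be a fixed map, biholomorphic near $z_0$. If the kernel $e^{K\eta\cdot\theta(z)}Z(z,x')$, with the additional variable $\eta\in\C^d$ near $0$, is degenerate, then so is $Z$.
\end{lemma}

\begin{proof}
We may assume $z_0=0$ and $\theta(z)=z$. Let $\rho$ be small and $M=Z_{(0,a'),\rho}$. The coefficient of $\eta^\alpha$ in $e^{K\rho^2\eta\cdot w}$ is $(K\rho^2)^{|\alpha|}w^\alpha/\alpha!$, and $\alpha!/(K\rho^2)^{|\alpha|}\le\rho^{-2K}$ for $|\alpha|\le K$. So the array $M'=(w^\alpha M)_{|\alpha|\le K}$ is degenerate. By \eqref{defE},
\[
e^{-\cE(\lambda M')}=\EE\,e^{-\lambda^2\|qu\|^2},\qquad q(w)=\sum_{|\alpha|\le K}g_\alpha w^\alpha,\quad u=M(\cdot,g_2,\dots,g_P),
\]
where the Gaussian polynomial $q$ is independent of $u$. We have the division inequality
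\[
\|q\|\,\|u(\cdot/2)\|\le e^{C_1K}\|qu\|.
\]
Indeed, let $|w|_\infty\le1/2$, and take means over the torus of centre $w$ and radius $1/4$. The mean of $\log|u|$ is at least $\log|u(w)|$, and that of $\log|qu|$ is at most $\log\|qu\|+C$. By Mahler's inequality~\cite{Ma}, each coefficient of $q(w+\cdot/4)$ is at most $2^{dK}$ times the exponential of the mean of $\log|q|$. This mean is therefore at least $\log\|q\|-CK$, and the division inequality follows.

The polynomial $q$ has at least $K^d/d!$ coefficients, so $\PP(\|q\|\le e^{-K})\le e^{-2K^{d+1}/d!}$. Hence
\[
\exp\big(-\cE(e^{(C+C_1+1)K}M')\big)\le e^{-2K^{d+1}/d!}+\exp\big(-\cE(e^{CK}Z_{(0,a'),\rho/2})\big)
\]
for every $C$. The left side is $e^{-o(K^{d+1})}$, and so is the last term.
\end{proof}

\section{The kernels of the cascade}

In this section and the next, the last equation of \eqref{dist} is posed on a smooth bounded connected open set $\Omega_N\supset\Omega$, with Dirichlet conditions, and $\omega$ is any non-empty open subset of $\Omega_N$. This covers \eqref{bd} as well. Indeed, choose $\Omega_N$ with $\Gamma\setminus\Gamma_1\subset\partial\Omega_N$, take $\omega\subset\Omega_N\setminus\overline\Omega$, extend $y_N^0$ by zero, and use the trace of $y_N$ on $\Gamma_1$ as control.

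We put $\Omega_i=\Omega$ for $i<N$. Let $E^i_k$ be the real span of the Dirichlet eigenfunctions of $-\Delta$ on $\Omega_i$ with eigenvalues at most $k^2$. Then $\dim E_k^i\le Ck^d$. For each non-empty open $U\subset\Omega_i$ we have the spectral inequality~\cite{LR,LZ}
\begin{equation}\label{spec}
\|\phi\|_{L^2(\Omega_i)}\le Ce^{Ck}\|\phi\|_{L^2(U)},\qquad\phi\in E_k^i .
\end{equation}

Let $G_t(x)=(4\pi t)^{-d/2}e^{-x^2/4t}$, where $x^2=x\cdot x$ also for complex $x$. The kernel of $e^{-tA_j}$ is
\begin{equation}\label{heat}
H_j(t,x,\xi)=e^{-r_jt}G_{\nu_jt}(\xi-x)+\mathcal R_j(t,x,\xi),\qquad|\mathcal R_j|\le Ce^{-\kappa/t}.
\end{equation}
Here $0<t\le1$ and $\xi\in\Omega_j$, while $x$ lies in a small complex neighbourhood of any given compact subset of $\Omega_j$, where $\mathcal R_j$ is holomorphic. For real $x$, the bound is the maximum principle in $(t,\xi)$. As a function of $(t,x)$, extended by zero for $t\le0$, $\mathcal R_j$ solves the homogeneous equation. The interior analyticity estimates on backward cylinders then give the bound for complex $x$.

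We fix $i\in\{1,\dots,N\}$ and let $\tau,k,\phi$ depend on $K$ in any way such that
\begin{equation}\label{range}
1/K\le\tau\le1,\qquad k^2\tau\le K,\qquad\phi\in E_k^i,\qquad\|\phi\|_{L^2}=1 .
\end{equation}
Then $k\le K$, and $\|\phi\|_{L^\infty}$ is moderate.

Consider a finite set $I$ of \emph{sources}. Each $l\in I$ has a level $j(l)\ge i$ and a position $x_l\in\Omega_{j(l)}$. We define fields $Y_j^J$ for non-empty $J\subset I$. For a single source, $Y_j^{\{l\}}(t)=H_j(t,x_l,\cdot)$ if $j=j(l)$, and $Y_j^{\{l\}}=0$ otherwise. For $|J|\ge2$, we set $Y_N^J=0$ and
\begin{equation}\label{rec}
Y_j^J(t)=\int_0^te^{-(t-s)A_j}\Big(c_j\sum Y_{j+1}^{J_1}\cdots Y_{j+1}^{J_{p_j}}\Big)(s)\,ds ,
\end{equation}
where the sum runs over the ordered partitions of $J$ into $p_j$ non-empty sets. The function
\[
X_I\big((x_l)_{l\in I}\big)=\int_{\Omega_i}Y_i^I(\tau)\,\phi
\]
is the integral kernel of a mixed derivative of $\langle y_i(\tau),\phi\rangle$ with respect to the initial data, at zero.

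A configuration is \emph{admissible} if, for each $j$, no $p_j$ sources of level $j+1$ are all at the same point. The excluded subspaces have codimension at least $2$, so the set of admissible configurations is connected.

Expanding \eqref{rec} writes $X_I$ as a finite sum over trees whose leaves are the sources. Near an admissible configuration, the product of fields at each vertex is $O(e^{-\kappa/t})$ in $L^\infty$. If all the children of the vertex are leaves, two of them are apart, and this follows from \eqref{heat}. Otherwise one factor is $O(e^{-\kappa/t})$ by induction. Complex displacements of size $\varepsilon$ cost only a factor $e^{C\varepsilon^2/t}$. Thus $X_I$ is a kernel on a complex neighbourhood of every connected compact set of admissible configurations. By Lemma~\ref{kernels}(i), its degeneracy does not depend on this set.

\begin{proposition}\label{merge}
Let $i\le j<N$, and let $I_0\subset I$ consist of $p_j$ sources of level $j+1$. If $j=i$, assume that $I_0=I$. Let $I'$ be obtained from $I$ by replacing $I_0$ with one source of level $j$. If $X_I$ is degenerate, then so is $X_{I'}$.
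\end{proposition}

We write $p=p_j$, $\nu=\nu_{j+1}$, $r=r_{j+1}$ and $I_0=\{1,\dots,p\}$. The positions of the other sources are denoted by $x'$. We place the origin at a point of $O_j$ where $c_j\ne0$. We fix a real configuration $a'$ of the other sources, at pairwise distinct nonzero points.

\begin{lemma}\label{local}
There is $\varepsilon_0>0$ such that the following holds for $|x_l|,|x'-a'|<\varepsilon_0$.
\begin{itemize}
\item[(i)] Near admissible configurations,
\begin{equation}\label{split}
X_I=p!\int_0^\tau\!\!\int_\Omega e^{-prt}c_j(\xi)\,\psi(t,\xi,x')\prod_{l=1}^pG_{\nu t}(\xi-x_l)\,d\xi\,dt+X_{\rm reg}.
\end{equation}
Here $\psi$ is moderate and holomorphic in $x'$, and $X_{\rm reg}$ is a kernel on the whole complex set $|x_l|,|x'-a'|<\varepsilon_0$.
\item[(ii)] For $0<t_0\le\tau/4$ there is a function $\tilde\psi(t,\xi,x')$, holomorphic for $|t|<t_0$, $|\xi|<\varepsilon_0$ and moderate uniformly in $t_0$, such that
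\begin{align*}
|\tilde\psi-\psi|&\le e^{CK-\kappa/t_0}&&\text{for real $\xi$ and } 0\le t<t_0,\\
|\tilde\psi(0,\xi,x')-X_{I'}(\xi,x')|&\le e^{CK-\kappa/t_0}&&\text{for complex } \xi.
\end{align*}
\end{itemize}
\end{lemma}

\begin{proof}
(i) The kernel $X_{I'}$ is linear in the field $U=H_j(\cdot,\xi,\cdot)$ of the new source. If $j=i$, it equals $\int U(\tau)\phi$, and we set $\psi(t)=e^{-(\tau-t)A_j}\phi$. If $j>i$, we transpose the Duhamel integrals along the path from the root to the new source. At each vertex of this path, the adjoint state is multiplied by a coupling coefficient and by at least two fields of the other sources. These sources are pairwise apart, so the product is $O(e^{-\kappa/t})$. Hence $X_{I'}=\int_0^\tau\!\int_\Omega\mathcal S\,U$, where $|\mathcal S(t,\cdot,x')|\le e^{CK-\kappa/t}$. In this case we set $\psi(t)=\int_t^\tau e^{-(s-t)A_j}\mathcal S(s)\,ds$. In both cases $\psi(0,\xi,x')=X_{I'}(\xi,x')$.

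Consider the trees of $X_I$ in which $I_0$ is the set of children of a vertex. Their sum is obtained by replacing $U$ with $Y_j^{I_0}$, so it equals $p!\iint c_j\psi\prod_lH_{j+1}(t,x_l,\xi)$. In every other tree, each vertex whose children are leaves has two children that stay apart near $(0,\dots,0,a')$. These trees give kernels near that point. So do the terms that contain a factor $\mathcal R_{j+1}$ from \eqref{heat}.

(ii) Let $u=e^{-2t_0A_j}\psi(4t_0)$. It equals $e^{-(\tau-2t_0)A_j}\phi$ or $\int_{4t_0}^\tau e^{-(s-2t_0)A_j}\mathcal S(s)\,ds$. We have $\tau-2t_0\ge1/2K$ and $s-2t_0\ge s/2$. By \eqref{heat}, $u$ is therefore holomorphic and moderate for $|\xi|<2\varepsilon$, with $\varepsilon$ independent of $t_0$ and $K$. Set
\[
\tilde\psi(t,\xi,x')=e^{-r_j(2t_0-t)}\int_{\zeta\in\R^d,\ |\zeta|<\varepsilon}G_{\nu_j(2t_0-t)}(\zeta)\,u(\xi-\zeta,x')\,d\zeta .
\]
This is holomorphic and moderate for $|t|<t_0$, $|\xi|<\varepsilon$. For real arguments, both $\tilde\psi(t)$ and $\psi(t)$ are within $e^{CK-\kappa/t_0}$ of $e^{-(2t_0-t)A_j}u$, by \eqref{heat} and the bound on $\mathcal S$. At $t=0$ the estimate extends to a smaller complex ball, with a smaller $\kappa$, by the two constants theorem in each coordinate.
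\end{proof}

\begin{proof}[Proof of Proposition~\ref{merge}]
We test $X_I$ against Gaussians with a small parameter $h$, and then use Lemma~\ref{param} to pass to $h=0$.

\medskip\noindent\emph{Step 1: the phase.}
Let $\mu>0$ be much smaller than $\varepsilon_0$, and so small that $c_j$ is holomorphic and nonzero for $|\xi|\le2\mu$. Set
\[
R=\mu\sqrt{p-2/3},\qquad b=\mu\sqrt{p-1/3},\qquad z_l=(-1)^l\ii\mu e_1\ \ (l<p),\qquad z_p=be_1 ,
\]
where $e_1$ is the first basis vector. For $s>0$ and $z$ near $z_1$, let
\[
\Phi(s,\xi;z)=\frac{(\xi-z)^2+\sum_{l=2}^{p-1}(\xi-z_l)^2}{4(1+s)}+\frac{(\xi-z_p)^2}{4s}.
\]
Since $p-1$ is even, for real $\xi$ we have
\[
\Phi(s,\xi;z_1)=m(s)+\frac{1+ps}{4s(1+s)}\Big|\xi-\frac{1+s}{1+ps}\,be_1\Big|^2,\qquad
m(s)=\frac{p-1}4\Big(\frac{b^2}{1+ps}-\frac{\mu^2}{1+s}\Big).
\]
The derivative $m'$ is a positive multiple of $\frac{1+ps}{1+s}-\sqrt p\,b/\mu$. Moreover $1<\sqrt p\,b/\mu<p$ and $m(\infty)=0$. So $\Phi(\cdot\,;z_1)$ has a nondegenerate global minimum $-\gamma<0$ at a point $(s_0,\xi_0)$, with $\xi_0=\mu e_1/\sqrt p$. Its infimum outside any neighbourhood of this point exceeds $-\gamma$.

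For $z$ near $z_1$, let $(s(z),\xi(z))$ be the nearby complex critical point and $\Phi_c(z)$ the critical value. Put $\beta_l=1/(1+s)$ for $l<p$, and $\beta_p=1/s$. Put $\theta_1=\beta_1(\xi-z)$, and $\theta_l=\beta_l(\xi-z_l)$ for $l\ge2$. The critical point equations are
\begin{equation}\label{crit}
\textstyle\sum_l\theta_l=0,\qquad\sum_l\theta_l^2=0 .
\end{equation}
We write $\theta_l(z)$ for the values at the critical point.

We claim that \emph{$\xi(z)$ and $\theta_2(z),\dots,\theta_p(z)$ are biholomorphic near $z_1$}. At $z_1$, all the $\theta_l$ are multiples of $e_1$, and we treat them as scalars. Up to a common positive factor,
\[
\theta_1=1+\ii\sqrt p,\qquad\theta_l\in\{\theta_1,\bar\theta_1\}\ \ (l<p),\qquad\theta_p=1-p .
\]
For $l\ge2$ we have $d\theta_l=\beta_l(d\xi-\theta_l\,ds)$. A vector $dz$ in the kernel of one of our maps thus gives $d\xi=\theta\,ds$ for some $\theta\in\{0,\theta_p,\bar\theta_1,\theta_1\}$. By \eqref{crit},
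\[
0=\sum_l(\theta_l-\theta_1)\cdot d\theta_l=\ell(\theta)\,ds,\qquad
\ell(\theta)=-p\beta_1\theta_1\theta+\beta'(\theta_p-\theta_1)(\theta-\theta_p),
\]
where $\beta'=\beta_p-\beta_1>0$. Clearly $\ell(0)$ and $\ell(\theta_p)$ are nonzero. Also $\ell(\bar\theta_1)=-p\beta_1|\theta_1|^2-\beta'|\theta_p-\theta_1|^2<0$, and $\operatorname{Im}\ell(\theta_1)=-2p^{3/2}(\beta_1+\beta')<0$. Hence $ds=0$ and $d\xi=0$. Then $d\theta_l=0$ for $l\ge2$, so $d\theta_1=0$ and $dz=0$. This proves the claim.

\medskip\noindent\emph{Step 2: the tests.}
Let $S=[-R,R]^d$. Since $b>R$, the configurations with $x_1,\dots,x_{p-1}\in S$, $x_p=z_p$ and $x'=a'$ are admissible. Apply Lemma~\ref{kernels}(ii) to the product of $S^{p-1}$ and of small closed polydiscs around $z_p$ and $a'$. With the resulting $\Lambda_K$, define $h_0$ by $1/h_0=K\sqrt{\Lambda_K}$. Then $Kh_0\to0$, so moderate quantities are $e^{o(1/h_0)}$.

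For $h\in[h_0/2,h_0]$, put $\zeta_1=z$, and $\zeta_l=z_l+hK\eta_l$ for $l\ge2$, where $\eta_l\in\C^d$ and $|\eta_l|<1$. Define
\[
Z_h(z,\eta,x')=h^{(pd-d-3)/2}e^{\Phi_c(z)/h}\int_{S^{p-1}}X_I(x_1,\dots,x_{p-1},\zeta_p,x')\prod_{l<p}G_h(x_l-\zeta_l)\,dx_l .
\]
The array of $Z_h$ on a small polydisc around $(z_1,0,a')$ is obtained from $X_I$ by one operator in each variable, of norm at most $e^{C/h_0}$. Denoting it again by $Z_h$, we get
\begin{equation}\label{Zh}
K^{-1}\log\sv(Z_h)\le C\sqrt{\Lambda_K}-\Lambda_K\to-\infty,\quad\text{uniformly in } h.
\end{equation}

\medskip\noindent\emph{Step 3: localization.}
We insert \eqref{split} in the integral over $S^{p-1}$. Let $\mathcal V$ be a small real ball around $(s_0,\xi_0)$. We keep $z$ in a fixed ball around $z_1$, whose small radius is chosen last. The following five contributions are $O(e^{(\gamma-\kappa)/h})$, with $\kappa$ independent of that radius.

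(a) \emph{The term $X_{\rm reg}$.} In each coordinate of $x_l$, replace $[-R,R]$ by the other three sides of the rectangle whose height is the imaginary part of the same coordinate of $\zeta_l$. Since $R>\mu$, we have $\operatorname{Re}(x_l-\zeta_l)^2\ge0$ on this contour. The contribution is at most $e^{o(1/h)}$.

In the other term of \eqref{split} we set $\nu t=hs$.

(b) \emph{The region $s\le s_1$.} The Gaussians $G_h(\cdot-\zeta_l)$ have mass at most $e^{C/h}$. The product of the $G_{\nu t}$ is $O(e^{-\kappa/hs})$, because $\zeta_p$ stays away from $S$. For a small fixed $s_1$, the contribution is moderate.

(c) \emph{The error in replacing $S$ by $\R^d$, for $s\ge s_1$.} This changes the $l$-th factor into $G_{h(1+s)}(\xi-\zeta_l)$. Given $\varepsilon>0$, for $z$ near $z_1$ we have $|G_h(\cdot-\zeta_l)|\le e^{(\mu^2+\varepsilon)/4h}$ on $\R^d$, and $|G_h(\cdot-\zeta_l)|\le e^{(\mu^2-R^2+\varepsilon)/4h}$ outside $S$. The heat flow preserves supremum bounds, and $R^2>(p-1)\mu^2$. The error is therefore at most $e^{o(1/h)}$.

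What remains is a nonzero constant times $h^{1-pd/2}\iint e^{-\Phi/h}f\,d\xi\,ds$, where
\[
f=(1+s)^{-\frac{(p-1)d}2}s^{-\frac d2}e^{-prhs/\nu}\,c_j(\xi)\,\psi(hs/\nu,\xi,x')
\prod_{l=2}^p\exp\Big(\frac K2\,\eta_l\cdot\theta_l-\frac{hK^2}4\,\beta_l\,\eta_l^2\Big).
\]
The function $f$ is moderate for $s\ge s_1$ and $\xi\in\Omega$.

(d) \emph{The complement of $\mathcal V$.} There $\operatorname{Re}\Phi\ge-\gamma+2\kappa$, by Step 1.

(e) \emph{The error in replacing $\psi$ by $\tilde\psi$ on $\mathcal V$.} We use Lemma~\ref{local}(ii) with $t_0=4s_0h_0/\nu$, which is at most $\tau/4$ for large $K$.

Let $\tilde f_h$ be the amplitude after (e). It is holomorphic and moderate for $(s,\xi)$ in a fixed complex neighbourhood $\mathcal W$ of $(s_0,\xi_0)$, and for \emph{complex} $h$ with $|h|<2h_0$. Since $\Phi_c(z)$ is close to $-\gamma$, we obtain, with a constant $C_2\neq0$,
\[
Z_h=C_2\,h^{-(d+1)/2}e^{\Phi_c(z)/h}\iint_{\mathcal V}e^{-\Phi/h}\tilde f_h\,d\xi\,ds+O(e^{-\kappa/h_0}).
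\]

\medskip\noindent\emph{Step 4: passage to $h=0$.}
We use the analytic stationary phase expansion with holomorphic parameters~\cite[Section~2]{Sj}, in the following form. For $\mathcal V$ small and $z$ near $z_1$, there are differential operators $D_n$ in $(s,\xi)$, depending holomorphically on $z$ and evaluated at $(s(z),\xi(z))$. The operator $D_0$ is multiplication by a nonvanishing function of $z$. For $f$ holomorphic on $\mathcal W$ with $|f|\le1$, we have $|D_nf|\le C(Cn)^n$ and, for all $n_0\ge1$,
\[
\Big|h^{-(d+1)/2}e^{\Phi_c/h}\iint_{\mathcal V}e^{-\Phi/h}f-\sum_{n<n_0}h^nD_nf\Big|\le C(Cn_0h)^{n_0}+Ce^{-1/Ch}.
\]
Take $n_0=\lfloor1/(4Ch_0)\rfloor$ and $W_h=C_2\sum_{n<n_0}h^nD_n\tilde f_h$. Then $W_h$ is holomorphic and uniformly moderate for $|h|<2h_0$. For $h\in[h_0/2,h_0]$ we have $W_h=Z_h+O(e^{-\kappa/h_0})$. So $Z_h$ is moderate, and by \eqref{equiv} and \eqref{Zh} both $Z_h$ and $W_h$ are degenerate, uniformly on this segment. Lemma~\ref{param}, in the variable $h/h_0$, shows that $W_0$ is degenerate.

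By Lemma~\ref{local}(ii),
\[
W_0=\chi(z)\,X_{I'}(\xi(z),x')\prod_{l=2}^pe^{K\eta_l\cdot\theta_l(z)/2}+O(e^{-\kappa/h_0}),
\]
where $\chi$ is holomorphic, nonvanishing and independent of $K$. We remove the exponentials one at a time by Lemma~\ref{product}, divide by $\chi$, and take $\xi(z)$ as a new variable. The claim of Step 1 allows this. Hence $X_{I'}$ is degenerate.
\end{proof}

\begin{corollary}\label{cor}
Let $X$ be the kernel of $P_i$ sources of level $N$. Let $a$ be an admissible configuration and let $\rho$ be small. There is $C_0$ such that $\cE(e^{C_0K}X_{a,\rho})\ge K^{d+1}$ for all $K\ge C_0$ and all $\tau,k,\phi$ satisfying \eqref{range}.
\end{corollary}

\begin{proof}
Otherwise, by \eqref{equiv}, $X$ is degenerate along some sequence $(K,\tau,k,\phi)$. By Proposition~\ref{merge} we merge the sources of level $N$ in groups of $p_{N-1}$, then those of level $N-1$, and so on. We reach one source of level $i$, whose kernel $e^{-\tau A_i}\phi$ is therefore degenerate. By \eqref{spec} and \eqref{range}, its array at any real point has norm at least $e^{-CK}$. This is a contradiction, since $\cE(M)=\|M\|^2$ for arrays of order one.
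\end{proof}

\section{Construction of the control}

For $w\in L^\infty(\omega)$, extended by zero, let $Y^w$ be the uncontrolled solution with data $(0,\dots,0,w)$. Its component $y_i^w$ is a homogeneous polynomial of degree $P_i$ in $w$. We write $|w|$ for the $L^2$ norm.

\begin{lemma}\label{ball}
For each large $K$ there is a subspace $V\subset L^\infty(\omega)$, with $\dim V\le CK^d$ and $\|w\|_{L^\infty}\le e^{CK}|w|$ on $V$, which has the following property. Let $g$ be a standard real Gaussian vector in $V$. Let $i,\tau,k,\phi$ satisfy \eqref{range}, and let $f$ be a polynomial of degree $P_i$ on $V$ with leading part $\langle y_i^w(\tau),\phi\rangle$. Then
\[
\PP\big(|\nabla f(g)|\le\delta\big)\le2\,(e^{CK}\delta)^{\kappa K^d}\quad\text{for all }\delta>0 .
\]
\end{lemma}

\begin{proof}
Take disjoint cubes $\mathcal Q_1,\dots,\mathcal Q_{P_1}$ in $\omega$, with fixed centres $a_l$ and small half-side $\rho$. Let $V_l\subset L^2(\mathcal Q_l)$ consist of the polynomials of degree at most $m$ in each coordinate, and let $V=\bigoplus V_l$. We shall take $m=\lceil C'K\rceil$, which gives the stated bounds on $V$.

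Write $P=P_i$. Let $M$ be the symmetric $P$-linear form on $V$ with $M(w,\dots,w)=\langle y_i^w(\tau),\phi\rangle$. It is moderate. With $X$ as in Corollary~\ref{cor},
\[
P!\,M(w_1,\dots,w_P)=\int X(x)\prod_l w_l(x_l)\,dx\qquad\text{for } w_l\in V_l.
\]
Let $\mathcal P$ be the orthogonal projection onto $V_1\otimes\dots\otimes V_P$. On this space, the norm $\|Z_{a,\rho}\|$ and the normalized $L^2$ norm are equivalent up to a factor $C^m$, where $C$ does not depend on $\rho$. Comparing $X$ with its Taylor polynomial, we get
\[
\|(X-\mathcal PX)_{a,\rho}\|\le e^{CK}(C\rho)^m\le e^{CK-m}
\]
once $\rho$ is fixed small enough. Moreover $(\mathcal PX)_{a,\rho}$ is the image of $M$ under operators of norm at most $C^m$. For $C'$ large, Corollary~\ref{cor} and Lemma~\ref{E}(i),(ii) give $\cE(e^{C_3K}M)\ge K^{d+1}-1$. We may also assume $\cE(e^{-C_3K}M)\le1$. By convexity,
\begin{equation}\label{slope}
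\cE(M/\delta)\ge\kappa K^d\log(e^{-C_3K}/\delta)\quad\text{for all }\delta>0 .
\end{equation}

Now let $g_1,\dots,g_P$ be independent standard \emph{real} Gaussian vectors, and define $\cE_\R$ by
\[
e^{-\cE_\R(M)}=\EE\,e^{\ii M(g_1,\dots,g_P)}=\EE\,e^{-|M(\cdot,g_2,\dots,g_P)|^2/2}.
\]
Lemma~\ref{E}(i),(ii) holds for $\cE_\R$, with the same proof. The form $2\operatorname{Re}M$ on the complexification of $V$ is a sum of $2^{P-1}$ multiples of $M$ composed with projections. Hence $\cE(M)\le2^{P-1}\cE_\R(CM)$, and \eqref{slope} yields
\begin{equation}\label{multi}
\PP\big(|M(\cdot,g_2,\dots,g_P)|\le\delta\big)\le e^{1/2}e^{-\cE_\R(M/\delta)}\le2\,(e^{CK}\delta)^{\kappa K^d}.
\end{equation}

If $P=1$ the proof is complete. Otherwise we use Weyl differencing. Write $g$ as a sum of $P-1$ independent, identically distributed Gaussian vectors, and take two independent copies of each. By $P-1$ applications of the Cauchy--Schwarz inequality, the probability that $|\nabla f|\le\delta$ at all the $2^{P-1}$ resulting sums is at least $\PP(|\nabla f(g)|\le\delta)^{2^{P-1}}$. The alternating sum of these values of $\nabla f$ has the law of a fixed nonzero multiple of $M(\cdot,g_2,\dots,g_P)$. We conclude by \eqref{multi}.
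\end{proof}

High frequencies of $y_{i+1}$ create low frequencies of $y_i$. We therefore cancel the low frequencies of the components at different times. For a small $\varepsilon>0$, set
\[
k_i=\varepsilon^{N+1-i}K,\qquad\tau_i=K/k_i^2,\qquad i=0,\dots,N .
\]
For $K$ large we have $1/K\le\tau_N<\dots<\tau_0\le1$. Let $\Pi_i$ be the orthogonal projection onto $E^i_{k_i}$, and define
\[
F=(F_1,\dots,F_N):V\to\prod_{i=1}^NE^i_{k_i}\simeq\R^n,\qquad F_i(w)=\Pi_i\,y_i^w(\tau_i).
\]
The map $F$ is odd and $n\le C(\varepsilon K)^d$. Its first two derivatives are bounded by $e^{CK}$ for $|w|\le2e^K$. From now on, the lower bound on $K$ may depend on $\varepsilon$, but the constants $C$, $C_4$, $C_5$ and $\kappa$ do not.

\begin{lemma}\label{zero}
For $\varepsilon$ small and $K$ large, there is $w_0\in V$ with $|w_0|\le e^K$ and $F(w_0)=0$, such that $DF(w_0)$ has a right inverse of norm at most $e^{CK}$.
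\end{lemma}

\begin{proof}
Let $\phi=(\phi_1,\dots,\phi_N)$ be a unit vector of $\R^n$ and let $\delta\le e^{-K}$. Let $i$ be the first index with $|\phi_i|\ge\delta^{2^{-i}}$; it exists for large $K$. The polynomial $f=|\phi_i|^{-1}\sum_{j\ge i}\langle\phi_j,F_j\rangle$ is of the type considered in Lemma~\ref{ball}. For $j<i$ we have $|\phi_j|\le\delta^{2^{1-i}}$. So if $|g|\le e^K$ and $|DF(g)^*\phi|\le2\delta$, then $|\nabla f(g)|\le e^{CK}\delta^{2^{-i}}$. Hence, for a fixed $\kappa_0>0$,
\[
\PP\big(|g|\le e^K,\ |DF(g)^*\phi|\le2\delta\big)\le2\,(e^{CK}\delta)^{\kappa_0K^d}.
\]

Take $\varepsilon$ so small that $2n+1\le\kappa_0K^d/2$. Let $\mathcal G:\R^{n+1}\to V$ be a matrix with independent standard Gaussian entries. Then $\|\mathcal G\|\le e^K$ with probability at least $1/2$. On this event, $(\phi,\vartheta)\mapsto DF(\mathcal G\vartheta)^*\phi$ is $e^{CK}$-Lipschitz on $\mathbb S^{n-1}\times\mathbb S^n$. Choose an $e^{-CK}\delta$-net of this set, with at most $(e^{CK}/\delta)^{2n+1}$ points after enlarging $C$. Each $\mathcal G\vartheta$ is a standard Gaussian vector. So the probability that $\|\mathcal G\|\le e^K$ and that $|DF(\mathcal G\vartheta)^*\phi|\le2\delta$ somewhere on the net is at most
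\[
2\,(e^{CK}/\delta)^{\kappa_0K^d/2}(e^{CK}\delta)^{\kappa_0K^d}.
\]
This is less than $1/2$ if $\delta=e^{-C_4K}$ with $C_4$ large.

We thus find $\mathcal G$ with $\|\mathcal G\|\le e^K$ and $|DF(\mathcal G\vartheta)^*\phi|\ge\delta$ for all unit vectors $\phi$ and $\vartheta$. By the Borsuk--Ulam theorem, the odd map $\vartheta\mapsto F(\mathcal G\vartheta)$ from $\mathbb S^n$ to $\R^n$ has a zero $\vartheta_0$. We take $w_0=\mathcal G\vartheta_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{step}]
Let $\sigma=e^{-C_5K}$, where $C_5$ is chosen below. By scaling we may assume $[Y^0]=\sigma$. For $w\in V$ with $|w|\le2e^K$, let $Y$ be the solution with data $Y^0$ and control $v=\sigma^{-1}\mathbf 1_{(0,\sigma)}(t)\,w$. The map $\tilde F(w)=(\Pi_iy_i(\tau_i))_i$ is continuous.

By the maximum principle, $Y$ and $Y^w$ are bounded by $e^{CK}$ on $[0,1]$, with $C$ independent of $\sigma$. Since $e^{-tA_N}$ is an analytic semigroup,
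\[
\|y_N(t)-y_N^w(t)\|_{L^2}\le C\sigma+C\min(1,\sigma/t)\,|w| .
\]
Duhamel's formula in the other equations then gives $|\tilde F-F|\le e^{CK}\sigma^{1/2}$.

Let $\mathcal J$ be the right inverse from Lemma~\ref{zero}. For $u\in\R^n$ with $|\mathcal Ju|\le1$,
\[
|u-\tilde F(w_0+\mathcal Ju)|\le e^{CK}\big(|u|^2+\sigma^{1/2}\big).
\]
Fix $C_5$ large. Then $u\mapsto u-\tilde F(w_0+\mathcal Ju)$ maps the ball $|u|\le\sigma^{1/4}$ into itself. Brouwer's theorem gives $w$ with $\tilde F(w)=0$. For this $w$, we have $\|v\|_{L^\infty}+\sup_{[0,1]}[Y]\le e^{C_*K}\sigma$, where $C_*$ does not depend on $\varepsilon$.

We finally show, by downward induction on $i$, that
\begin{equation}\label{decay}
\|y_i(t)\|_{L^\infty}\le e^{CK-\kappa K/\varepsilon^2}\qquad\text{for }\tau_{i-1}\le t\le\tau_0 .
\end{equation}
After time $\tau_i$, the right side of the $i$-th equation vanishes if $i=N$. If $i<N$, it obeys a bound of the form \eqref{decay}, by induction. It remains to estimate $e^{-(t-\tau_i)A_i}y_i(\tau_i)$. We have $\Pi_iy_i(\tau_i)=0$ and $k_i^2(t-\tau_i)\ge K(\varepsilon^{-2}-1)$. We use half of the interval $(\tau_i,t)$ for the decay in $L^2$, and the other half for the smoothing from $L^2$ to $L^\infty$, which costs $CK^{d/4}$. This proves \eqref{decay}.

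Given $B$, a small $\varepsilon$ now yields $[Y(\tau_0)]\le e^{-BK}\sigma$. Since $\tau_0=L/K$ with $L=\varepsilon^{-2N-2}$, the proof is complete.
\end{proof}

\section{Further generalizations to non-triangular systems}

We now add a reaction term $f_i(x,Y)$, which may depend on all the components, to the right side of the $i$-th equation of \eqref{dist} or \eqref{bd}, for $i=1,\dots,N$. We assume
\[
(A3)\
\begin{cases}
f_i \text{ is measurable in } x, \text{ and locally Lipschitz in } Y \text{ uniformly in } x,\\
|f_i(x,Y)|\le C\big(\max_j|y_j|^{1/P_j}\big)^{P_i+1}\text{ for } Y\in\R^N \text{ near } 0 .
\end{cases}
\]

\begin{theorem}\label{loc}
Assume $(A1)$--$(A3)$. There exists $C>0$ such that, for all $T>0$ and all $Y^0$ with $[Y^0]\le C^{-1}e^{-C/T}$, there is a bounded control on $\omega$ (resp. on $\Gamma_1$) for which the perturbed system has a bounded solution on $[0,T]$ with $Y(T)=0$.
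\end{theorem}

\begin{proof}
Let $v$ and $Y$ be given by Proposition~\ref{step}, and let $\tilde Y$ solve the perturbed system with the same data and control. Assume that $m=e^{C_*K}[Y^0]$ is small. The difference $\tilde Y-Y$ has zero initial and boundary values. As long as $[\tilde Y]\le2m$, Duhamel's formula and downward induction give $\|\tilde y_i-y_i\|_{L^\infty}\le Cm^{P_i+1}$. By continuation, $\tilde Y$ exists on $[0,L/K]$, satisfies $[\tilde Y]\le2m$ there, and
\[
[\tilde Y(L/K)]\le e^{-BK}[Y^0]+Cm^{1+1/P_1}.
\]
Let $q=1+1/(2P_1)$, and choose $B$ so large that $(B-C_*)(1+1/P_1)>qB$. For large $K$, the bound $[Y^0]\le e^{-BK}$ then implies $[\tilde Y(L/K)]\le e^{-BqK}$. We iterate with the parameters $q^jK$, starting from $K=C(1+1/T)$. The total time is at most $T$. On the $j$-th interval, $\|v\|_{L^\infty}$ and $[\tilde Y]$ are at most $2e^{-(B-C_*)q^jK}$, which tends to zero.
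\end{proof}

For $N=2$ and $p_1=3$, this covers the system of Coron, Guerrero and Rosier~\cite{CGR},
\[
y_{1,t}-\Delta y_1=y_2^3+Ry_1,\qquad y_{2,t}-\Delta y_2=g(y_1,y_2),
\]
where $R\in\R$ and $g$ is smooth with $g(0,0)=0$. It is therefore locally null controllable by one boundary control on $y_2$, acting on any non-empty open part of $\Gamma$, in any dimension.

\end{document}
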